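\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\DLOGTIME}{\mathsf{DLOGTIME}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\AHAT}{\mathsf{AHAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}

\title{Exact Average-Hard Attention Transformers\\ with Real Parameters in $\TC^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

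\begin{document}
\maketitle

\begin{abstract}
\citet{chiang} proved that average-hard attention transformers ($\AHAT$s), evaluated exactly, are in $\DLOGTIME$-uniform $\TC^0$. That theorem needs rational weights and rational position embeddings of polynomial length, and the exponent in its circuit size depends on the transformer. We strengthen it in two ways. First, every $\AHAT$, with arbitrary real weights and position embeddings, has non-uniform $\TC^0$ circuits of size $O(n^c)$, where $c$ is an absolute constant. Second, the $\DLOGTIME$-uniform bound extends to algebraic weights and exact rotary embeddings with any algebraic frequencies, and to exact sinusoidal embeddings with commensurable algebraic frequencies. Our proofs also show, with no complexity assumption, that some language in $\PTIME$ is recognized by none of the latter transformers, whatever their depth and width.
\end{abstract}

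\section{Introduction}

\begin{table}[t]
\caption{Upper bounds for transformers of fixed depth. The constant $c$ is the same for all transformers. The conditions on frequencies in the last row are given in Definition~\ref{def:algebraic}.}
\label{tab:results}
\begin{center}\small
\begin{tabular}{llll}
\toprule
& attention & numbers & class \\
\midrule
\citet{strobl} & average & $O(\log n)$ precision & $\mathsf{L}$-uniform $\TC^0$ \\
\citet{ms-logic} & softmax & $O(\log n)$ precision & $\DLOGTIME$-uniform $\TC^0$ \\
\citet{chen} & softmax & rotary, $\poly(n)$ precision & $\DLOGTIME$-uniform $\TC^0$ \\
\citet{bergstrasser} & unique & exact, real & non-uniform $\TC^0$ \\
\citet[Theorem 7]{chiang} & average & exact, rational & $\DLOGTIME$-uniform $\TC^0$ \\
\midrule
Theorem~\ref{thm:real} & average & exact, real & non-uniform $\TC^0$, size $O(n^c)$ \\
Theorem~\ref{thm:uniform} & average & exact, rotary or sinusoidal & $\DLOGTIME$-uniform $\TC^0$ \\
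\bottomrule
\end{tabular}
\end{center}
\end{table}

A series of results (Table~\ref{tab:results}) places the languages of fixed-depth transformers in the circuit class $\TC^0$. It follows, for instance, that these transformers cannot evaluate Boolean formulas unless $\TC^0=\NC^1$. Most of the results concern rounded computations, including the recent ones on rotary embeddings \citep{chen,li} and on padding \citep{ms-padding,svete}. An exception is Theorem~7 of \citet{chiang}, which puts average-hard attention transformers ($\AHAT$s) in $\DLOGTIME$-uniform $\TC^0$ with no rounding at all.

That theorem assumes rational weights, rational position embeddings with polynomially many bits, and no layer normalization. It therefore excludes sinusoidal embeddings \citep{vaswani} and rotary embeddings \citep{su}, which have transcendental entries. Approximating these entries is not enough by itself, because an arbitrarily small error can make or break a tie between attention scores. The conclusion also leaves room for improvement. With $L$ layers and $p$-bit embeddings, the proof uses numbers of $O(pn^L)$ bits on inputs of length $n$, so the exponent in the circuit size grows with both depth and precision. We prove the following.
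\begin{itemize}
\item There is a single constant $c$ such that every $\AHAT$, with arbitrary real weights and position embeddings, has non-uniform $\TC^0$ circuits of size $O(n^c)$ (Theorem~\ref{thm:real}).
\item $\AHAT$s with algebraic weights and exact rotary embeddings are in $\DLOGTIME$-uniform $\TC^0$ for all algebraic frequencies, including the standard ones. Sinusoidal embeddings may be added when all frequencies are commensurable (Theorem~\ref{thm:uniform}). Chiang's theorem is a special case.
\end{itemize}
Containment in $\TC^0$ does not yet separate a model from $\PTIME$, since it is open whether $\TC^0=\PTIME$. Our circuits of size $O(n^c)$ do give such a separation.
\begin{itemize}
\item Unconditionally, some language in $\PTIME$ is not recognized by any $\AHAT$ covered by Theorem~\ref{thm:uniform}, and hence not by any covered by Chiang's theorem (Corollary~\ref{cor:lower}).
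\end{itemize}
All three results allow layer normalization of queries, keys and the final vector. Allowing it even once between two attention layers would give polynomial-size circuits for the sum-of-square-roots problem (Proposition~\ref{prop:ln}).

The idea of treating products of real parameters as independent unknowns, and replacing them with short numbers, is due to \citet{maass}, who applied it to piecewise polynomial networks. Related replacements are used by \citet{bergstrasser} for unique-hard attention and by \citet{balaji} for sums of square roots. Plain non-uniform containment for $\AHAT$s can be obtained along those lines. What is new here, to our knowledge, is the absolute exponent, the uniform bound for transcendental embeddings, and the separation from $\PTIME$. For real-valued softmax transformers, \citet{dooley} obtain unconditional limitations from VC dimension. Their argument gives no circuits, and does not place its hard languages in $\PTIME$.

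\section{Background}

Let $[n]=\{1,\dots,n\}$, and let $\poly(n)$ stand for any quantity bounded by a polynomial in $n$. Constants hidden in $O(\cdot)$ and $\poly(\cdot)$ may depend on the transformer. A constant called \emph{absolute} does not.

\subsection{Transformers}
\label{sec:model}

An $\AHAT$ $T$ has a finite alphabet $\Sigma$, a fixed width $d$ and a fixed number $L$ of layers. On input $w\in\Sigma^n$, where $n\ge1$, position $i$ starts with an embedding $\mathbf{x}_i=\mathbf{p}_{n,i}(w_i)\in\R^d$. Usually this is the sum of a word embedding and a position embedding.

A \emph{normalization} is either the identity or a map
\[
\mathbf{y}\mapsto \frac{\mathbf{y}-\mathrm{E}[\mathbf{y}]}{\sqrt{\mathrm{Var}[\mathbf{y}]+\varepsilon}}\odot\boldsymbol\gamma+\boldsymbol\beta \qquad(\varepsilon>0),
\]
where the mean and variance are over the components of $\mathbf{y}$.

Each layer has a fixed number of heads. A head computes a query $\mathbf{q}_i$ and a key $\mathbf{k}_i$ from $\mathbf{x}_i$, each by an affine map followed by a normalization. It computes a value $\mathbf{v}_i\in\R^d$ by an affine map alone. Its scores are
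\[
s_{i,j}=\mathbf{q}_i^\top R_{n,i-j}\,\mathbf{k}_j+\rho_{n,i-j},
\]
where the real matrix $R_{n,t}$ and the real number $\rho_{n,t}$ may depend on the head. Ordinary attention has $R_{n,t}=I$ and $\rho_{n,t}=0$. For rotary embeddings, $R_{n,t}$ is block diagonal, and each block is a rotation by $\omega t$ for some \emph{frequency} $\omega$.

Depending on the head's mask, the positions visible from $i$ are all $j$, those with $j\le i$, or those with $j<i$. Let $J_i$ be the set of visible positions of maximal score. The head returns the average of $\mathbf{v}_j$ over $j\in J_i$, or $\mathbf{0}$ if $J_i$ is empty. The layer adds the results of its heads to $\mathbf{x}_i$, and then applies
\[
\mathbf{x}\mapsto\mathbf{x}+W_2\operatorname{ReLU}(W_1\mathbf{x}+\mathbf{b}_1)+\mathbf{b}_2.
\]
The output $T(w)\in\R$ is obtained from the final $\mathbf{x}_n$ by a normalization followed by an affine map. All arithmetic is exact.

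\begin{definition}
The language recognized by $T$ is $\{w : T(w)>0\}$. (The output may be $0$ on a rejected string.)
\end{definition}

The \emph{weights} of $T$ are the finitely many numbers in its affine maps and normalizations. They do not depend on $n$. The \emph{position parameters} at length $n$ are the constant $1$ and the entries of all $\mathbf{p}_{n,i}(\sigma)$, $R_{n,t}$ and $\rho_{n,t}$, for $i\in[n]$, $\sigma\in\Sigma$ and $|t|<n$. There are $O(n)$ of them. We call the entries of $R_{n,t}$ and $\rho_{n,t}$ the \emph{relative parameters at offset $t$}.

\subsection{Complexity classes}

A $\TC^0$ family consists of circuits of constant depth and polynomial size, with NOT gates and unbounded fan-in AND, OR and MAJORITY gates. Size counts both gates and wires. Unless we say ``non-uniform,'' the family is $\DLOGTIME$-uniform. Functions in $\TC^0$ are closed under composition and under polynomially many parallel applications.

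\begin{theorem}\label{thm:arith}
The following are in $\TC^0$.
\begin{enumerate}[label=(\alph*)]
\item Comparison, iterated addition and iterated multiplication of integers or rationals in binary, and division with remainder of integers (\citealp{hesse}; \citealp[Theorem 2 and Lemma 5]{chiang}).
\item Approximating a fixed real algebraic number within $2^{-m}$, given $m$ in unary \citep{jerabek}.
\end{enumerate}
\end{theorem}

A circuit family is \emph{$\PTIME$-uniform} if its $n$-th circuit can be constructed in time $\poly(n)$.

\begin{theorem}[\citealp{sw}]\label{thm:sw}
For every $k$, some language in $\PTIME$ has no $\PTIME$-uniform family of bounded fan-in Boolean circuits of size $O(n^k)$.
\end{theorem}

\subsection{Diophantine approximation}

We need two further results. The first shortens a linear form while preserving its signs.

\begin{theorem}[\citealp{ft}]\label{thm:ft}
Given $u\in\Q^r$ and an integer $N\ge2$, both in binary, one can compute in polynomial time a vector $\bar u\in\Z^r$ such that $\|\bar u\|_\infty\le2^{4r^3}N^{r(r+2)}$, and $\sign(a\cdot\bar u)=\sign(a\cdot u)$ for all $a\in\Z^r$ with $\|a\|_1\le N-1$.
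\end{theorem}

\begin{theorem}[\citealp{cijsouw}]\label{thm:cijsouw}
For every nonzero algebraic $\lambda\in\CC$ there is a constant $C_\lambda$ with the following property. If $P\in\Z[x]$ is nonconstant, has degree at most $N$, and has coefficients of absolute value at most $H$, then
\[
|P(e^\lambda)|\ge\exp\bigl(-C_\lambda N^2(N+\log H)\bigr).
\]
\end{theorem}

\section{$\AHAT$s with real parameters}

This section proves the $O(n^c)$ size bound. The circuit stores each activation as a formal expression in the parameters, and consults the actual parameters only to determine signs. The exponent is absolute because hard attention uses scores only to select positions. As a result, the activations stay \emph{linear} in the position parameters at every depth.

The computation of $T$ makes three kinds of \emph{decision}: whether the argument of a ReLU is positive, whether $s_{i,j}>s_{i,j'}$, and whether $T(w)>0$. The \emph{inputs} of a decision are the components of the (at most three) vectors $\mathbf{x}_i,\mathbf{x}_j,\mathbf{x}_{j'}$ that it reads. For a comparison of scores, they also include the relative parameters at offsets $i-j$ and $i-j'$.

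\begin{lemma}\label{lem:decision}
For each ReLU unit, each head, and the output, the corresponding decision is determined by the signs of finitely many integer polynomials in the weights and the inputs. These polynomials do not depend on $n,i,j,j'$, and have degree at most $32$ in the inputs.
\end{lemma}

\begin{proof}
Degrees in this proof ignore the weights. The argument of a ReLU already has degree at most $1$.

For a comparison of scores, let $r,r',r''>0$ be the denominators in the normalizations of $\mathbf{q}_i,\mathbf{k}_j,\mathbf{k}_{j'}$, taking the denominator of the identity to be $1$. Treat them as three new variables of degree $1$. The square of each is a polynomial of degree at most $2$ in the inputs, free of the new variables. The vectors $r\mathbf{q}_i$, $r'\mathbf{k}_j$ and $r''\mathbf{k}_{j'}$ have polynomial entries of degree at most $1$. Hence
\[
rr'r''(s_{i,j}-s_{i,j'})
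\]
is a polynomial of degree at most $4$, and its sign settles the comparison.

To eliminate $r$ from a polynomial $G$ of degree at most $\delta$, substitute for $r^2$ and write $G=G_0+G_1r$. Here $G_0$ and $G_1$ are free of $r$ and have degrees at most $\delta$ and $\delta-1$. If $G_0G_1\ge0$, their signs determine that of $G$. Otherwise,
\[
\sign G=\sign(G_0)\,\sign(G_0^2-G_1^2r^2).
\]
So $\sign G$ is determined by the signs of three polynomials that are free of $r$ and have degree at most $2\delta$. Eliminating $r,r',r''$ in turn leaves polynomials of degree at most $4\cdot2^3=32$.

The output is handled in the same way, with one denominator. Finally, multiply each polynomial by a positive integer to clear its rational coefficients.
\end{proof}

The next definition depends on a positive integer $C$, which Lemma~\ref{lem:simulate} will fix in terms of $T$. Put $B=Cn^2$.

\begin{definition}\label{def:test}
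A \emph{term} at length $n$ consists of a monomial of degree at most $C$ in the weights, together with an ordered sequence of $32$ position parameters. Let $M\in O(n^{32})$ be the number of terms. Let $\theta\in\R^M$ list their values, where the value of a term is the product of all its factors.
\begin{itemize}
\item A \emph{test} is a vector $a\in\Z^M$ such that $\|a\|_1\le2^B$, and the terms in its support together contain relative parameters from at most two offsets.
\item The \emph{gap} is the least nonzero value of $|a\cdot\theta|$ over all tests $a$.
\item A \emph{surrogate} is a pair $(u,\tau)\in\Z^M\times\Z$ such that every test $a$ satisfies
\[
a\cdot\theta>0\iff a\cdot u>\tau.
\]
\end{itemize}
\end{definition}

There are finitely many tests at each length, and one of them has value $1$, so the gap exists and is positive. Tests are closed under negation, so a surrogate determines $\sign(a\cdot\theta)$ even when it is zero.

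\begin{lemma}\label{lem:simulate}
There is an absolute constant $c_0$ such that the following holds for every $\AHAT$ $T$ and a suitable $C$. Given $w\in\Sigma^n$ and a surrogate at length $n$ with $b$-bit entries, whether $T(w)>0$ can be decided in $\TC^0$, by circuits of size $O((n+b)^{c_0})$.
\end{lemma}

\begin{proof}
A \emph{form} is an expression $\sum_\pi A_\pi\,\pi$, where $\pi$ ranges over the position parameters and each $A_\pi$ is a formal integer polynomial in the weights. We store a form as its array of integer coefficients. Its \emph{norm} is the sum of their absolute values. A form \emph{represents $x$ at scale $S$} if it evaluates to $Sx$ at the actual parameters.

Let $D=n!$. We maintain the following invariant. After $\ell$ attention sublayers, each activation is represented at scale $D^\ell$ by a form that has no relative parameters, degree $O(1)$ in the weights, and norm $O(D^\ell)$. Initially, each activation is a single position parameter, selected by $w_i$.

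\emph{Affine maps.} Multiply each form by the formal symbol of the appropriate weight, and add. A bias $b'$ contributes the form $(D^\ell b')\cdot1$. The degree rises by at most $1$, and the norm stays $O(D^\ell)$.

\emph{Decisions.} Let $G$ be a polynomial from Lemma~\ref{lem:decision}. Pad each of its monomials with factors $1$, so that it has exactly $32$ factors other than weights. Each such factor is represented by a form at scale $D^\ell$: for an activation we use the invariant, and for a position parameter $\pi$ we use $D^\ell\pi$. Substitute these forms and multiply out, keeping the $32$ factors in order. This gives an integer vector $a$, indexed by terms, with
\[
a\cdot\theta=D^{32\ell}\,G,\qquad \|a\|_1\in O(D^{32L}).
\]
The degree in the weights is $O(1)$, and only the offsets $i-j$ and $i-j'$ occur. As $D\le2^{n^2}$, the vector $a$ is a test once $C$ is large enough. The entry of $a$ at a term with sequence $(\pi_1,\dots,\pi_{32})$ depends only on $A_{\pi_1},\dots,A_{\pi_{32}}$ in $O(1)$ forms, so it takes $O(1)$ integer operations to compute. Comparing $a\cdot u$ and $-a\cdot u$ with $\tau$ gives the sign of $G$. Thus every decision is made correctly, and no query, key or score needs to be computed.

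\emph{Attention.} The comparisons of scores determine each $J_i$. If $J_i$ is empty, the head returns the zero form. Otherwise $|J_i|$ divides $D$. Add the forms for $\mathbf{v}_j$ over $j\in J_i$, and multiply by $D/|J_i|$. The result represents the average at scale $D^{\ell+1}$ and has norm $O(D^{\ell+1})$. For the residual connection, multiply the old forms by $D$ and add the results of the heads.

\emph{ReLU and output.} A ReLU keeps its form or replaces it with $0$, according to its decision. The last decision gives the answer.

The bounds on degrees and norms hold whatever the decisions are, so $C$ depends only on $T$. There are $O(n^3)$ decisions, and each test has $O(n^{32})$ entries. Altogether we perform $O(n^{35})$ Boolean operations and operations from Theorem~\ref{thm:arith}(a), in $O(1)$ parallel rounds. Each has total input length $O(n^{32}(n^2+b))$. These operations have circuits of size $O(m^{c_1})$ on $m$ input bits, for an absolute constant $c_1$. So we may take $c_0=35+34c_1$.
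\end{proof}

\begin{lemma}\label{lem:surrogate}
Let $T$ be an $\AHAT$.
\begin{enumerate}[label=(\alph*)]
\item Suppose the gap at length $n$ is at least $2^{-p}$, and $u\in\Z^M$ satisfies $\|u-2^{p+B+2}\theta\|_\infty\le1$. Then $(u,2^B)$ is a surrogate.
\item From any surrogate at length $n$, one with $O(n^{96})$-bit entries can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every test satisfies $|a\cdot u-2^{p+B+2}\,a\cdot\theta|\le2^B$. If $a\cdot\theta\le0$, then $a\cdot u\le2^B$. If $a\cdot\theta>0$, then $a\cdot\theta\ge2^{-p}$, so $a\cdot u\ge2^{B+2}-2^B>2^B$.

(b) Apply Theorem~\ref{thm:ft} to $(u,\tau)\in\Z^{M+1}$ with $N=2^B+2$. For every test $a$ we have $\|(a,-1)\|_1\le N-1$, so the sign of $a\cdot u-\tau$ is preserved. The new entries have $O(M^3+M^2B)\subseteq O(n^{96})$ bits.
\end{proof}

\begin{theorem}\label{thm:real}
There is an absolute constant $c$ such that the language of every $\AHAT$, with arbitrary real weights and position parameters, has non-uniform $\TC^0$ circuits of size $O(n^c)$.
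\end{theorem}

\begin{proof}
The gap is positive at each length, so Lemma~\ref{lem:surrogate}(a) gives a surrogate, possibly a very long one. Shorten it by Lemma~\ref{lem:surrogate}(b), and hard-wire the result into the circuit of Lemma~\ref{lem:simulate}. This proves the claim with $c=96c_0$.
\end{proof}

\begin{remark}
Non-uniformity cannot be avoided here. Comparing the fraction of $1$s in $w$ with a real weight already yields uncountably many languages.

The containment in non-uniform $\TC^0$ is strict. For large $n$, there are at least $2^{n^{c+2}}$ functions of the first $\lceil(c+2)\log_2n\rceil$ input bits, and each has a polynomial-size DNF. There are only $2^{O(n^{c+1}\log n)}$ circuits of size at most $n^{c+1}$.
\end{remark}

\section{$\AHAT$s with rotary and sinusoidal embeddings}

To make the circuits uniform, we must compute a surrogate in $\TC^0$. By Lemma~\ref{lem:surrogate}(a), the main task is to bound the gap from below.

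\begin{definition}\label{def:algebraic}
An $\AHAT$ is \emph{admissible} if it meets the following conditions.
\begin{enumerate}[label=(\roman*)]
\item Its weights are real algebraic numbers.
\item As a function of $(n,t)$, each entry of $\mathbf{p}_{n,t}(\sigma)$, $R_{n,t}$ and $\rho_{n,t}$ is a fixed finite sum of expressions
\[
\alpha\,f(n,t)\cos(\omega t)\qquad\text{or}\qquad\alpha\,f(n,t)\sin(\omega t).
\]
Here $\alpha$ and the \emph{frequency} $\omega$ are real algebraic numbers, and the \emph{amplitude} $f(n,t)$ is a rational number with $\poly(n)$ bits.
\item Either (a) all frequencies occurring in $\mathbf{p}$ are zero, or (b) all frequencies occurring anywhere in the transformer are rational multiples of one number.
\end{enumerate}
\end{definition}

Chiang's $\AHAT$s are admissible, with all frequencies zero. Case (a) adds rotary embeddings with any algebraic frequencies, such as the standard $10000^{-2j/d}$, and linear biases with algebraic slopes. Case (b) covers sinusoidal embeddings with rational frequencies.

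In case (a), a test will turn out to be a sum of boundedly many exponentials whose exponents grow with $n$. The next lemma is a quantitative Lindemann--Weierstrass theorem for such sums. It uses the classical method of Hermite, as developed by \citet{mahler}; see \citet{sert} for general explicit estimates. We give a proof to exhibit the polynomial dependence on the exponents.

\begin{lemma}\label{lem:hermite}
Fix a Galois number field $K\subset\CC$, with ring of integers $\mathcal{O}_K$, and positive integers $m_0$ and $q$. There is a constant $C'$ with the following property. Let $X,H\ge2$, and let
\[
S=\sum_{\lambda\in\Lambda}b_\lambda e^\lambda,\qquad \Lambda\subset q^{-1}\mathcal{O}_K,\quad 1\le|\Lambda|\le m_0,\quad b_\lambda\in\mathcal{O}_K\setminus\{0\}.
\]
Suppose all conjugates of each $\lambda$ have absolute value at most $X$, and all conjugates of each $b_\lambda$ have absolute value at most $H$. Then $|S|\ge\exp\bigl(-(X+\log H)^{C'}\bigr)$.
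\end{lemma}

\begin{proof}
\emph{Step 1: symmetrization.} Let $g=[K:\Q]$. For each automorphism $\phi$ of $K$, put $S_\phi=\sum_\lambda\phi(b_\lambda)e^{\phi(\lambda)}$. Multiply these sums formally, collect equal exponents, and drop zero coefficients:
\[
S^*=\prod_\phi S_\phi=\sum_{\nu\in\Gamma}c_\nu e^\nu.
\]
The set $\Gamma$ is nonempty. Indeed, order $\CC$ lexicographically by real and imaginary part. Then the sum of the greatest exponents of the factors arises in just one way, so its coefficient is nonzero.

Each automorphism permutes the factors, so $\phi(\Gamma)=\Gamma$ and $\phi(c_\nu)=c_{\phi(\nu)}$. We also have $c_\nu,q\nu\in\mathcal{O}_K$ and
\[
m:=|\Gamma|\le m_0^g,\qquad|\nu|\le gX,\qquad\sum_\nu|c_\nu|\le A:=(m_0H)^g.
\]
Since $S$ is one of the factors and every factor has $|S_\phi|\le m_0He^X$, it suffices to bound $|S^*|$ from below.

\emph{Step 2: a nonzero multiple of $k!$.} For a polynomial $h$, define
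\[
\hat h=h+h'+h''+\cdots,\qquad I(h)=\sum_{\nu\in\Gamma}c_\nu\hat h(\nu).
\]
Let $k\ge1$ be an integer, chosen in Step 3. For $0\le s<m$, let
\[
h_s(x)=(qx)^s\prod_{\nu\in\Gamma}(qx-q\nu)^k.
\]
This is an integer polynomial in $qx$, because $q\Gamma$ is a Galois-invariant set of algebraic integers. So $h_s^{(r)}(\nu)\in r!\,\mathcal{O}_K$ for all $r$, and $h_s^{(r)}(\nu)=0$ for $r<k$. Hence $I(h_s)/k!$ lies in $\mathcal{O}_K$. It is fixed by every automorphism, so it lies in $\Z$.

We claim that some $I(h_s)$ is nonzero. Suppose $h$ is in the complex span of the $h_s$ and $\hat h$ vanishes on $\Gamma$. From $\hat h'=\hat h-h$ we get $\hat h^{(r+1)}(\nu)=\hat h^{(r)}(\nu)$ for $r<k$. So $\hat h$ vanishes to order at least $k+1$ at each of $m$ points. Its degree is less than $m(k+1)$, so $\hat h=0$ and therefore $h=0$. Thus $h\mapsto(\hat h(\nu))_{\nu\in\Gamma}$ is an injective linear map from an $m$-dimensional space to $\CC^m$, and so is onto. As $(c_\nu)\ne0$, the claim follows. Fix $h=h_s$ with $|I(h)|\ge k!$.

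\emph{Step 3: estimates.} Integrating $(e^{-x}\hat h(x))'=-e^{-x}h(x)$ along the segment from $0$ to each $\nu$ gives
\[
S^*\hat h(0)-I(h)=\sum_{\nu\in\Gamma}c_\nu\int_0^\nu e^{\nu-x}h(x)\,dx.
\]
Put $Y=2qgX$. On these segments, each linear factor of $h$ has absolute value at most $Y$. So the right side has absolute value at most $Ae^YY^{m+1}Y^{mk}$. Choose
\[
k=\bigl\lceil2eY^m+\log_2(2Ae^YY^{m+1})\bigr\rceil.
\]
Then $k!\ge(k/e)^k\ge2^kY^{mk}\ge2Ae^YY^{m+1}Y^{mk}$, and hence $|S^*\hat h(0)|\ge k!/2\ge1/2$.

In each linear factor of $h$, the absolute values of the coefficients sum to at most $Y$. Therefore $|\hat h(0)|\le(m(k+1))!\,Y^{m(k+1)}$. Since $m$ is bounded, $k$ is at most polynomial in $X+\log H$, and so is the logarithm of this bound.
\end{proof}

\begin{lemma}\label{lem:gap}
The gap of an admissible $\AHAT$ is at least $2^{-\poly(n)}$.
\end{lemma}

\begin{proof}
Let $K$ be a Galois number field containing $\ii=\sqrt{-1}$, the weights, and all the numbers $\alpha$ and $\omega$. Choose a positive integer $q$ whose product with each of these is an algebraic integer. Let $Q$ be the product of the denominators of the $O(n)$ amplitudes at length $n$, and put
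\[
Z=q^{C+32}(2Q)^{32}\le2^{\poly(n)}.
\]
Let $a$ be a test with $a\cdot\theta\ne0$. Write each sine and cosine in terms of $e^{\pm\ii\omega t}$, multiply out, and collect equal exponents. We obtain
\[
Z\,(a\cdot\theta)=\sum_{\lambda\in\Lambda}b_\lambda e^\lambda,
\]
where $\Lambda$ is nonempty and the $b_\lambda$ are nonzero elements of $\mathcal{O}_K$. All their conjugates are at most $2^{\poly(n)}$ in absolute value. Each $\lambda$ is a sum of $32$ numbers $\pm\ii\omega t$ with $|t|\le n$, some possibly zero. So $q\lambda\in\mathcal{O}_K$, and the conjugates of $\lambda$ have absolute value $O(n)$.

In case (a), only relative parameters contribute nonzero exponents. A test involves at most two offsets $t$, and there are finitely many frequencies. Hence $|\Lambda|$ is bounded independently of $n$ and $a$. Lemma~\ref{lem:hermite} gives $|Z(a\cdot\theta)|\ge2^{-\poly(n)}$.

In case (b), we may assume that some frequency is nonzero. Then all frequencies are integer multiples of a nonzero real algebraic number $\omega_0$. Let $\zeta=e^{\ii\omega_0}$, so $|\zeta|=1$. Multiplying by a power of $\zeta$ shows that $|Z(a\cdot\theta)|=|P(\zeta)|$ for a nonzero $P\in\mathcal{O}_K[x]$ of degree $O(n)$, whose nonzero coefficients are the $b_\lambda$. The product $P^*=\prod_\phi\phi(P)$ over all automorphisms of $K$ is a nonzero integer polynomial. It has degree $O(n)$ and coefficients bounded by $2^{\poly(n)}$. So $|P^*(\zeta)|\ge2^{-\poly(n)}$, by Theorem~\ref{thm:cijsouw} if $P^*$ is nonconstant and trivially otherwise. Every factor has $|\phi(P)(\zeta)|\le2^{\poly(n)}$, so $|P(\zeta)|\ge2^{-\poly(n)}$.

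In both cases, dividing by $Z$ completes the proof.
\end{proof}

For a uniform bound, the amplitudes must also be computable from $n$ and $t$, given in unary. The corresponding assumption on position embeddings is implicit in Chiang's theorem.

\begin{theorem}\label{thm:uniform}
Every admissible $\AHAT$ whose amplitudes are computable in $\TC^0$ recognizes a language in $\DLOGTIME$-uniform $\TC^0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, fix an integer polynomial $p=p(n)$ such that the gap is at least $2^{-p}$.

We first show that, for any fixed polynomial $p'$, every weight and position parameter can be approximated within $2^{-p'(n)}$ in $\TC^0$. For the algebraic constants, this is Theorem~\ref{thm:arith}(b). For a sine or cosine, replace $\omega t$ by a close rational number $x$, with $|x|\in O(n)$. Both functions are $1$-Lipschitz, and their Taylor polynomials of degree $N-1$ have error at most $|x|^N/N!\le2^{-N}$ once $N\ge2e|x|$. So polynomially many terms suffice, and Theorem~\ref{thm:arith}(a) evaluates their sum exactly. Multiplying by the amplitudes, which are at most $2^{\poly(n)}$ in absolute value, costs only polynomially many more bits of accuracy.

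Each entry of $\theta$ is a product of at most $C+32$ parameters, each of absolute value at most $2^{\poly(n)}$. We can therefore approximate it within $2^{-(p+B+3)}$ in $\TC^0$. Multiply by $2^{p+B+2}$ and round to the nearest integer. By Lemma~\ref{lem:surrogate}(a), this gives a surrogate with $\poly(n)$-bit entries. Composing with Lemma~\ref{lem:simulate} proves the theorem.
\end{proof}

Combining the computable surrogate with the absolute exponent gives the lower bound. It survives any fixed polynomial amount of padding.

\begin{corollary}\label{cor:lower}
Some language in $\PTIME$ is not recognized by any admissible $\AHAT$ whose amplitudes are computable in polynomial time. For each fixed $k\ge1$, the same is true if $n^k$ blank symbols are appended to inputs of length $n$.
\end{corollary}

\begin{proof}
Let $T$ be such an $\AHAT$. The procedure in the proof of Theorem~\ref{thm:uniform} computes a surrogate in time $\poly(n)$. Lemma~\ref{lem:surrogate}(b) shortens it in time $\poly(n)$. So the circuits of Theorem~\ref{thm:real} can be taken to be $\PTIME$-uniform.

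Replace each gate of fan-in $m$ by a bounded fan-in circuit of size $O(m^2)$. The language of $T$ then has $\PTIME$-uniform Boolean circuits of size $O(n^{2c})$. With padding, fixing the blank inputs gives size $O(n^{2ck})$. These exponents do not depend on $T$, so Theorem~\ref{thm:sw} supplies one language in $\PTIME$ that no such $T$ recognizes.
\end{proof}

\section{$\AHAT$s with normalization between layers}

Our model normalizes queries, keys and the final vector, but not the vectors that are averaged. This section shows what it would take to remove that restriction.

The \emph{sum-of-square-roots problem} asks whether $\sum_{j=1}^m\eta_j\sqrt{a_j}>0$, given signs $\eta_j\in\{-1,1\}$ and positive integers $a_j$ in binary. It is not known to be in $\PTIME/\poly$. The best upper bounds we know of lie in the counting hierarchy \citep{allender,meiburg}.

\begin{proposition}\label{prop:ln}
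Extend the model of Section~\ref{sec:model} by one normalization of each $\mathbf{x}_i$ after the first layer. There is a two-layer $\AHAT$ of this kind, with rational weights and $\TC^0$-computable integer embeddings, whose language is in $\PTIME/\poly$ only if the sum-of-square-roots problem is.
\end{proposition}

\begin{proof}
Take $\Sigma=\{0,1\}$ and $d=18$. We use only lengths $n=15r^2$, and set the embeddings to zero at other lengths. Identify positions with tuples
\[
(j,\kappa,t,s)\in[r]\times[5]\times\{0,\dots,r-1\}\times\{-1,0,1\},
\]
and call $j$ the \emph{block}. The first five components of the embedding form a \emph{payload}, equal to $5rs2^t$ times the $\kappa$-th unit vector. The next three are $j$, $j^2$ and the input bit. The rest are zero.

Let $\mathbf{z}_1,\dots,\mathbf{z}_r\in\Z^5$ have entries of absolute value less than $2^r$. To encode them, put a $1$ at exactly one $s=s(j,\kappa,t)$ for each $(j,\kappa,t)$, chosen so that $z_{j,\kappa}=\sum_ts(j,\kappa,t)2^t$. Block $j$ then has $5r$ ones, and the average of their payloads is $\mathbf{z}_j$.

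In the first layer, a position in block $j$ gives a position in block $j'$ with input bit $y$ the score
\[
2jj'-(j')^2+y=j^2-(j-j')^2+y.
\]
The maximum is attained exactly at the ones of block $j$. So an unmasked head can write $\mathbf{z}_j$ into five unused components. Because $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, the feed-forward sublayer can apply any linear map. We let it produce $(\mathbf{z}_j,-\mathbf{z}_j,0,\dots,0)$, which has mean $0$ and variance $\|\mathbf{z}_j\|_2^2/9$.

Normalize with $\boldsymbol\gamma=\mathbf{1}$, $\boldsymbol\beta=\mathbf{0}$ and $\varepsilon=1/9$. The second layer averages the first component over all positions and writes the result into the last component, which is the output. Thus
\[
T(w)=\frac3r\sum_{j=1}^r\frac{z_{j,1}}{\sqrt{\|\mathbf{z}_j\|_2^2+1}}.
\]

Given an instance of the sum-of-square-roots problem, let $S=1+\max_ja_j$. Write each nonnegative integer $a_jS^2-a_j^2-1$ as a sum of four squares, which takes expected polynomial time \citep{rabin}. Let $\mathbf{z}_j$ consist of $\eta_ja_j$ followed by the four integers found, so that $\|\mathbf{z}_j\|_2^2+1=a_jS^2$. Choose $r\ge m$ large enough for these entries and polynomial in the instance length, and put $\mathbf{z}_j=\mathbf{0}$ for $j>m$. Then
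\[
T(w)=\frac3{rS}\sum_{j=1}^m\eta_j\sqrt{a_j}.
\]
This is a zero-error randomized polynomial-time reduction. The class $\PTIME/\poly$ is closed under such reductions, by the argument of \citet{adleman}.
\end{proof}

\section{Limitations and Conclusions}

Chiang's theorem on exact $\AHAT$s restricts the weights, the position embeddings and the use of normalization. For containment in non-uniform $\TC^0$, the first two restrictions can be dropped, and neither depth nor precision affects the exponent of the circuit size. Uniformity is kept for exact rotary embeddings with their standard frequencies. The third restriction can be relaxed, but dropping it would settle an open question about sums of square roots.

We do not improve the known bounds for softmax attention. Our constant $c$ is very large, and the circuits of size $O(n^c)$ in Corollary~\ref{cor:lower} are only $\PTIME$-uniform. The $\DLOGTIME$-uniform circuits of Theorem~\ref{thm:uniform} may be larger. The hard language in Corollary~\ref{cor:lower} comes from an indirect diagonalization, so we cannot name it.

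Finally, additive sinusoidal embeddings with incommensurable frequencies, which include those of \citet{vaswani} for most widths, are covered only by Theorem~\ref{thm:real}. Our proof of Theorem~\ref{thm:uniform} would extend to them given a version of Theorem~\ref{thm:cijsouw} for several exponentials, with an exponent polynomial in both the degree and $\log H$. We do not know of such a version.

\end{document}
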